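# Bounded Excitation and Unbounded Noise Switch Off One-Norm Regularized DeePC as the Data Grow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the Wasserstein-robust data-enabled predictive control (DeePC) algorithm can perform with more data and the best possible tuning. We consider linear plants with symmetric i.i.d. noise on every output, bounded open-loop excitation, and tracking costs that penalize the input. The data come from one experiment on a plant of spectral radius at most one, or from many short experiments on any plant. With the one-norm regularizer and unbounded noise of any amplitude, the input computed from zero past inputs tends to zero as the number $N$ of data columns grows, simultaneously for all tunings. For Gaussian noise and a class of excitations that includes symmetric uniform and binary signals, feedback does not repair this. The controller, started from zero past inputs, has gain $O(1/\sqrt{\log N})$ and eventually fails to stabilize any given exponentially unstable plant. For stable plants we find the exact constant in the bound for the first input sequence. With an $a$-norm Wasserstein metric, the input computed from zero past inputs vanishes whenever the noise has no $a$-th moment, and we prove a converse for stable plants.

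## I. Introduction

DeePC computes control inputs by optimizing over linear combinations $Hg$ of recorded trajectories [2]. With noisy data, the weight vector $g$ has to be regularized. Coulson, Lygeros and Dörfler [1] derived a regularizer from a Wasserstein ball around the data. In particular, the $\infty$-norm on the data leads to the one-norm penalty of [2]. Their theory leaves the norm to the designer, and they recommend tuning the radius from data. Their case study combines the one-norm with uniform excitation and Gaussian noise. We determine what tuning can achieve in this kind of setting.

Performance and stability guarantees are available for bounded noise [3], [4]. Several limitations are also known. Norm regularizers bias the solution [5], and the optimizer treats the noise as if it would help [6], [7]. Decision-theoretic lower bounds on the risk are given in [8]. Klädtke and Schulze Darup [9] identified the one-norm penalty with the gauge of the symmetric convex hull of the data, and left the influence of the excitation on that hull to future work.

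The closest result is due to Zeng, Bako and Ozay [10]. They showed that a semidefinite program for data-driven LQR returns the zero gain under noise, and that a regularized version does so asymptotically when its weight is held fixed. We borrow their idea of comparing the optimizer with a zero-input trajectory assembled from noise. A theorem for a fixed weight leaves open whether retuning removes the problem. Moreover, DeePC is a dynamic controller, so small inputs could build up through its memory of past inputs. Our results address both possibilities.

*Contributions:* Under the assumptions of Section II, we prove the following.

1. From zero past inputs, the computed input vanishes as the data grow if the noise lacks the moment that corresponds to the Wasserstein norm. This holds for every bounded open-loop excitation, even if the tuning uses the data and the true plant. A converse holds for stable plants and regular excitation, as defined below.
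2. For the one-norm, Gaussian noise and regular excitation, we bound the input for arbitrary past inputs and deduce that the receding horizon controller also switches off.
3. In the same setting, for stable plants and zero past inputs, we determine the exact rate and constant.

The proofs use the geometry of random polytopes. Inner bounds for hulls of independent vectors are developed in [11], and limit shapes of Gaussian samples in [12], [13]. Measuring depth in a cube by a product over coordinates comes from the theory of floating bodies [14]. We prove the versions that we need for dependent, possibly nonstationary, columns.

*Organization:* Section II states the problem and Section III collects two tools. Section IV contains the results and their proofs. Section V gives a finite-sample example, and Section VI concludes.

*Notation:* A statement holds *with high probability* (w.h.p.) if its probability tends to one as $N\to\infty$, with the plant, the horizons and the distributions fixed. The letter $c$ denotes positive constants independent of $N$ that may change between occurrences. The support function of a set $S$ is $h_S(z)=\sup_{w\in S}\langle z,w\rangle$. The standard Gaussian tail function is $\bar\Phi$. A matrix is *stable* if its spectral radius is less than one.

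## II. Problem Statement

Consider the plant
$$
x(t+1)=Ax(t)+Bu(t)+Ev(t),\qquad y(t)=Cx(t)+Du(t)+Fv(t), \tag{1}
$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$ and $v\in\mathbb R^q$. Throughout, $F$ has full row rank. The entries of the noise sequence are independent copies of a nonzero symmetric random variable $\nu$ with $\mathbb E|\nu|<\infty$. *Gaussian noise* means $\nu\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$.

Fix horizons $T_{\rm ini},T_{\rm f}\ge1$ and let $L=T_{\rm ini}+T_{\rm f}$. The data matrix is $H=\mathrm{col}(U,Y)$, where $U=\mathrm{col}(U_{\rm p},U_{\rm f})$ and $Y=\mathrm{col}(Y_{\rm p},Y_{\rm f})$ are split into past and future. Its columns $w_j=\mathrm{col}(u_j,y_j)$, $1\le j\le N$, are measured windows of length $L$. We always assume one of the following.

- **(D1)** $H$ consists of the Hankel matrices of one experiment of length $T=N+L-1$ from the zero state, and $A$ has spectral radius at most one.
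- **(D2)** The columns come from $N$ separate experiments with independent noise and deterministic initial states in a fixed bounded set. The matrix $A$ is arbitrary.

The excitation $\hat u$ is *bounded* if it is independent of the noise and its entries lie in $[-1,1]$. The bound $1$ is a choice of units. It is *regular* if, in addition, its entries are i.i.d. and symmetric, and
$$
Q(t):=\mathbb P(|\hat u_i|\ge t)
$$
is log-concave on $[0,1]$ and positive on $[0,1)$. Examples are *uniform* excitation, with $Q(t)=1-t$, *binary* excitation, with $Q(t)=1$, and clipped or truncated centred Gaussian excitation.

Let $a\in(1,\infty]$ and let $\|\cdot\|_*$ be the dual of the $a$-norm. Thus $a=\infty$ gives the one-norm regularizer. We study
$$
\begin{aligned}
\underset{g\in\mathbb R^N}{\text{minimize}}\quad& f(U_{\rm f}g,Y_{\rm f}g)+\lambda\|Y_{\rm p}g-y_{\rm ini}\|_1+\varphi(\|g\|_*)\\
\text{subject to}\quad& U_{\rm p}g=u_{\rm ini},\qquad U_{\rm f}g\in\mathcal U .
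\end{aligned}\tag{2}
$$
Suppose that $f=f_1(u)+f_2(y)$, where $f_2$ has Lipschitz constant $\Lambda$ for the one-norm. Then the Robust DeePC algorithm of [1], with the $a$-norm and radius $\epsilon$, solves (2) with
$$
\varphi(s)=\epsilon\max\{\Lambda s,\ \lambda\|(s,1)\|_*\}. \tag{3}
$$
We allow more freedom than this.

**Definition II.1.** A *design* with reference $r\in\mathbb R^{pT_{\rm f}}$ consists of a weight $\lambda\ge0$, a nondecreasing real function $\varphi$, a set $\mathcal U\ni0$, and a cost $f$ such that $f(u,y)>f(0,r)$ whenever $u\neq0$.

This includes the cost $\|u\|_1+200\|y-r\|_1$ used in [1], and quadratic tracking costs with a positive definite input weight. We write
$$
b=\mathrm{col}(y_{\rm ini},r),\qquad u^\star=U_{\rm f}g^\star ,
$$
where $g^\star$ is any minimizer of (2). Statements about $u^\star$ apply whenever a minimizer exists. The question is how large any design can make $u^\star$ relative to $b$.

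## III. Preliminaries

### A. A Consequence of Optimality

The set $K=\{Hg:\|g\|_*\le1\}$ is compact, convex and symmetric, with $h_K(z)=\|H^Tz\|_a$. For $a=\infty$ it is the convex hull of the points $\pm w_j$. We partition $z=\mathrm{col}(z_u,z_y)$ in the same way as the columns.

**Lemma III.1.** For every design, if $u^\star\ne0$, then $\mathrm{col}(u_{\rm ini},0,b)\notin\|g^\star\|_*K$.

*Proof:* Otherwise some $g$ with $\|g\|_*\le\|g^\star\|_*$ satisfies $Hg=\mathrm{col}(u_{\rm ini},0,b)$. It is feasible, has no slack, and has cost $f(0,r)<f(u^\star,Y_{\rm f}g^\star)$. This contradicts optimality. ∎

Our upper bounds on $u^\star$ in Section IV use optimality only through this lemma. Since $K$ depends only on the data, they hold for all designs at once.

### B. Structure of the Columns

Let $x_j$ be the state at the start of window $j$, and let $v_j$ be the noise during that window. Then
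$$
y_j=\mathscr Ox_j+Gu_j+Mv_j , \tag{4}
$$
where $\mathscr O$ is the observability matrix of depth $L$, and $G$ and $M$ are block lower triangular. The diagonal blocks of $M$ equal $F$, so
$$
\mu:=\min_{\|e\|_2=1}\|M^Te\|_2>0 .
$$

The windows indexed by $\mathcal I=\{1,L+1,2L+1,\dots\}\cap[1,N]$ are disjoint, and $|\mathcal I|\ge N/L$. The state $x_j$ is determined by the history before window $j$. The noise $v_j$ is independent of that history, and so is $u_j$ if the excitation is regular.

Under (D1), $\|A^t\|\le c(1+t)^n$. Hence $\sum_j\mathbb E\|w_j\|_2$ grows at most polynomially under either data model. By Markov's inequality there is $c_1\ge2$ such that, uniformly over bounded excitations, w.h.p.
$$
\max_j\|w_j\|_2\le N^{c_1}. \tag{5}
$$
We also use the standard fact that a subset of a ball of radius $R$ in an $l$-dimensional normed space has a $\delta$-net of size at most $(1+2R/\delta)^l$.

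## IV. Main Results

The first result applies to every bounded excitation, however it is designed.

**Theorem IV.1 (Vanishing Input):** Let the excitation be bounded, let $u_{\rm ini}=0$, and suppose that $\nu\notin L^a$. For every $\eta>0$, w.h.p.
$$
\|u^\star\|_\infty\le\eta\|b\|_2\qquad\text{for all } b \text{ and all designs.} \tag{6}
$$
If $a=\infty$, one can take $\eta=c/\tau_N$, for any sequence $\tau_N\ge1$ with $\mathbb P(|\nu|\ge\tau_N)\ge(\log N)^2/N$.

For the one-norm regularizer, the hypothesis says only that the noise is unbounded. The rate is $(\log N)^{-1/2}$ for Gaussian noise, $(\log N)^{-1}$ for Laplace noise, and a negative power of $N$ for power-law tails.

The moment condition cannot be weakened. Let $f^0(u)$ be the cost of applying $u$ to the noise-free plant at rest.

**Theorem IV.2 (Converse):** Assume (D1), regular excitation, and $\nu\in L^a$. Let $A$ be stable, $(A,B)$ controllable, and $\mathrm{col}(C,\dots,CA^{T_{\rm ini}-1})$ of rank $n$. Let $\mathcal U$ be bounded, let $f=f_1(u)+f_2(y)$ with $f_2$ Lipschitz, and let $u_{\rm ini}=0$ and $y_{\rm ini}=0$. There are $\lambda$ and $\epsilon=\epsilon_N$ in (3) such that w.h.p.
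$$
f^0(u^\star)\le\inf_{u\in\mathcal U}f^0(u)+c\|\nu\|_{L^a},
$$
where $c$ does not depend on the law of $\nu$.

Theorem IV.1 does not settle the closed-loop behaviour. A nonzero $u_{\rm ini}$ keeps $\|g^\star\|_*$ away from zero, so the input might grow from step to step. The next result rules this out. Put $k=mT_{\rm ini}$, $d=mL$, $\sigma_0=\sigma\mu$, and
$$
R_N=\sqrt{\frac{\log N}{k+2}},\qquad \theta(R)=\frac{e^{-R^2}}{2(\log N)^{d+2}} .
$$

**Theorem IV.3 (Arbitrary Past Inputs):** Let $a=\infty$, with Gaussian noise and regular excitation. W.h.p., for all $u_{\rm ini}$, all $b$, all designs and all $R\in(0,R_N]$,
$$
\|u^\star\|_\infty\le\max\left\{\frac{\|b\|_2}{\sigma_0R},\ \gamma\|u_{\rm ini}\|_\infty\right\} \tag{7}
$$
with $\gamma=1$. For uniform excitation one can take $\gamma=1-\theta(R)$. If $Q(1)>0$, as for binary excitation, one can take $\gamma=0$.

Now start the plant from a fixed state at time $-T_{\rm ini}$, with $u(t)=0$ for $t<0$. At each $t\ge0$, solve (2) with the latest measurements and apply the first block of $u^\star$. The design may change arbitrarily with $t$. Let $b(t)$ be the value of $b$ at time $t$.

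**Corollary IV.1 (Closed Loop):** Under the assumptions of Theorem IV.3, the data w.h.p. have the following properties for all sequences of designs.

(a) For all $t\ge0$,
$$
\|u(t)\|_\infty\le\frac{1}{\sigma_0R_N}\max_{0\le i\le t}\|b(i)\|_2 .
$$

(b) Suppose that $A$ is stable, and that the references and the sets $\mathcal U$ lie in fixed bounded sets. Let the online noise be Gaussian and independent of the data. Taking expectations over the online noise,
$$
\sup_{t\ge0}\mathbb E\|u(t)\|_\infty\le
\begin{cases}
c(\log N)^{-1/4}&\text{for uniform excitation},\\
c(\log N)^{-1/2}&\text{if }Q(1)>0.
\end{cases}
$$

(c) Suppose that (D2) holds and $A$ has an eigenvalue of modulus greater than one. With zero reference and no online noise, there are arbitrarily small initial states from which the state diverges exponentially.

We next identify the constant. For stable $A$, let $\Sigma\succ0$ be the stationary covariance of an output window of length $L$ under zero input. Put $|y|_\Sigma=(y^T\Sigma^{-1}y)^{1/2}$ and $\rho=\sqrt{2\log N}$. Let $G_{\rm f}$ consist of the last $mT_{\rm f}$ columns of $G$.

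**Theorem IV.4 (Sharp Constant):** Let $a=\infty$ and $u_{\rm ini}=0$. Assume (D1), stable $A$, Gaussian noise and regular excitation.

(a) For every $\delta\in(0,1)$, w.h.p. $\|u^\star\|_\infty\le|b|_\Sigma/(\rho-\delta)$ for all $b$ and all designs.

(b) Fix $b$ with $G_{\rm f}^T\Sigma^{-1}b\ne0$, and let $\mathcal U$ be a neighbourhood of zero. Let $f=\|u\|_1+\Lambda\|y-r\|_1$ with a sufficiently large constant $\Lambda$. There are $\lambda$ and $\epsilon=\epsilon_N$ in (3) for which
$$
\sqrt{2\log N}\,\|u^\star\|_\infty\to|b|_\Sigma\qquad\text{in probability.}
$$

**Remark IV.1.** These results do not conflict with the guarantee in [1, Theorem IV.1], which bounds an out-of-sample cost without comparing it to the optimum. Under Theorem IV.1 above, for fixed $b$ and a fixed Lipschitz cost, the true expected cost of $u^\star$ tends to that of $u=0$. No rule for choosing the radius changes this limit.

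**Remark IV.2.** For small Gaussian noise, the bounds become small only when $\log N$ is large compared with $\sigma^{-2}$. Section V shows that the same mechanism matters much earlier. Our negative results do not cover Gaussian excitation, experiments under feedback, or the projection regularizer of [5].

### A. Proofs of Theorems IV.1 and IV.2

Write $P_\tau=\mathbb P(|\nu|\ge\tau)$.

**Lemma IV.1.** There is $c_0>0$ with the following property. Let the excitation be bounded, and let $\tau=\tau_N\ge1$ satisfy $P_\tau\ge(\log N)^2/N$. W.h.p., every $z$ with $\|z_y\|_2=1$ satisfies either $\|H^Tz\|_\infty\ge N^2$ or
$$
\#\{j:|\langle z,w_j\rangle|\ge c_0\tau\}\ge\frac{NP_\tau}{4L}.
$$

*Proof:* Condition on the excitation and put $c_0=\mu/(2\sqrt{qL})$. Fix $\xi\in\mathbb R^N$ and a unit vector $e\in\mathbb R^{pL}$. Some entry $\alpha$ of $M^Te$ has $|\alpha|\ge2c_0$.

For $j\in\mathcal I$, condition on the history and on the entries of $v_j$ other than the one multiplying $\alpha$. By (4), $\xi_j+\langle e,y_j\rangle$ then has the form $s+\alpha\nu$ with $s$ fixed. Since $\max_\pm|s\pm\alpha\nu|\ge|\alpha\nu|$ and $\nu$ is symmetric, the event
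$$
|\xi_j+\langle e,y_j\rangle|\ge2c_0\tau \tag{8}
$$
has conditional probability at least $P_\tau/2$. The number of $j\in\mathcal I$ satisfying (8) therefore dominates a binomial variable with mean at least $NP_\tau/(2L)$. By Chernoff's bound, it is at least $NP_\tau/(4L)$ except with probability $\exp(-(\log N)^2/(16L))$.

The row space of $U$ has dimension at most $d$. Take a $c_0/2$-net, in the $\infty$-norm, of its ball of radius $2N^{c_1}$. Take also a $c_0N^{-c_1}/2$-net of the unit sphere of $\mathbb R^{pL}$. Both nets have polynomial size, so w.h.p. the count holds for all pairs $(\xi,e)$ of net points, and (5) holds.

Now consider any $z$ with $\|z_y\|_2=1$. If $\|U^Tz_u\|_\infty>2N^{c_1}$, then (5) gives the first alternative. Otherwise, replacing $(U^Tz_u,z_y)$ by the nearest net points changes each $\langle z,w_j\rangle$ by at most $c_0\le c_0\tau$. This gives the second. ∎

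*Proof (Theorem IV.1):* We claim that w.h.p.
$$
h_K(z)\ge\eta^{-1}N^{1/a}\|z_y\|_2\qquad\text{for all }z. \tag{9}
$$
It suffices to treat $\|z_y\|_2=1$. For $a=\infty$, Lemma IV.1 gives (9) with $\eta^{-1}=c_0\tau_N$, because $\tau_N=O(N)$ by Markov's inequality.

For $a<\infty$, apply the lemma with $\tau=2^i$ for $0\le i\le I$, where $I$ is fixed. The first alternative implies (9) for large $N$. Otherwise, use the fact that the numbers $(c_02^i)^a$ not exceeding $s^a$ sum to at most $2s^a$. This yields
$$
\sum_j|\langle z,w_j\rangle|^a\ge\frac{Nc_0^a}{8L}\sum_{i=0}^I2^{ia}P_{2^i}.
$$
The last sum diverges as $I\to\infty$, since $\mathbb E|\nu|^a=\infty$. A large enough $I$ proves (9).

By (9), $\mathrm{col}(0,0,b)\in\eta N^{-1/a}\|b\|_2K$. If $u^\star\neq0$, Lemma III.1 gives $\|g^\star\|_*\le\eta N^{-1/a}\|b\|_2$. Each row of $U_{\rm f}$ has $a$-norm at most $N^{1/a}$, so Hölder's inequality gives (6). ∎

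The converse follows the usual pattern of robust performance bounds, as in [3].

*Proof (Theorem IV.2):* Write $Y=\mathscr OX+GU+V$, where $X$ contains the noise-free states and $V$ is the response to the noise. Young's convolution inequality and the law of large numbers bound the $a$-norms of the rows of $V$. Thus w.h.p.
$$
\|Vg\|_1\le\beta\|g\|_*\quad\text{for all }g,\qquad \beta=cN^{1/a}\|\nu\|_{L^a}.
$$
By the rank assumption, the past and future blocks of $\mathscr O$ satisfy $\|\mathscr O_{\rm f}x\|_1\le\kappa\|\mathscr O_{\rm p}x\|_1$ for some $\kappa\ge1$. Fix $\lambda>\kappa\Lambda$, and let $J_0$ be the objective of (2) without $\varphi$. For feasible $g$ we have $\mathscr O_{\rm p}Xg=Y_{\rm p}g-V_{\rm p}g$, and hence
$$
f^0(U_{\rm f}g)\le J_0(g)+\lambda\beta\|g\|_*. \tag{10}
$$

The matrix $W=\mathrm{col}(X,U)$ has bounded columns. By the law of large numbers and controllability, $WW^T/N$ converges in probability to a positive definite matrix. For $u^\circ\in\mathcal U$, put
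$$
g^\circ=W^T(WW^T)^{-1}\mathrm{col}(0,0,u^\circ).
$$
This vector is feasible and satisfies $Xg^\circ=0$. W.h.p. $\|g^\circ\|_\infty\le c/N$ uniformly in $u^\circ$. Therefore $\|g^\circ\|_*\le s_0:=cN^{-1/a}$ and $J_0(g^\circ)\le f^0(u^\circ)+\lambda\beta s_0$.

Since $\lambda\ge\Lambda$, we have $\psi(s):=\varphi(s)-\varphi(0)=\epsilon\lambda(\|(s,1)\|_*-1)$. This function is convex, and it is strictly increasing because $a>1$. Choose $\epsilon$ so that $\psi(s_0)=\lambda\beta s_0$. Then $\lambda\beta s\le\psi(s)+\lambda\beta s_0$ for all $s\ge0$. By (10) and optimality,
$$
f^0(u^\star)\le J_0(g^\star)+\psi(\|g^\star\|_*)+\lambda\beta s_0\le f^0(u^\circ)+3\lambda\beta s_0 .
$$
Finally, $\beta s_0=c\|\nu\|_{L^a}$. ∎

### B. Proofs of Theorem IV.3 and Corollary IV.1

For a vector $\xi$ with entries in $[-1,1]$, define $\pi(\xi)=\prod_iQ(|\xi_i|)$. The next lemma describes $K$ from outside and inside in terms of $\pi$. What matters is that its two thresholds differ only by a power of $\log N$.

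**Lemma IV.2.** Under the assumptions of Theorem IV.3, the following hold w.h.p.

(i) Every $\mathrm{col}(\xi,y)\in K$ satisfies $\pi(\xi)\ge1/(N(\log N)^d)$.

(ii) The set $K$ contains every $\mathrm{col}(\xi,y)$ with $\xi\in[-1,1]^d$ and
$$
\pi(\xi)\exp(-\|y\|_2^2/\sigma_0^2)\ge(\log N)^2/N. \tag{11}
$$

*Proof:* (i) We have $\mathbb P(Q(|\hat u_i|)\le t)\le t$. Hence $\pi(u_j)$ stochastically dominates a product of $d$ independent uniform variables on $[0,1]$, and
$$
\mathbb P(\pi(u_j)<t)\le t\sum_{i=0}^{d-1}\frac{(\log(1/t))^i}{i!}.
$$
For $t=1/(N(\log N)^d)$, the sum of these probabilities over $j$ is $O(1/\log N)$. Since $\log Q$ is concave and nonincreasing, the set $\{\pi\ge t\}$ is convex and symmetric. If it contains all the $u_j$, it contains their symmetric convex hull.

(ii) We first discretize. For $1\le l\le N$, let $t^{(l)}=\max\{t\in[0,1]:Q(t)\ge l/N\}$, which exists by left continuity. Given $(\xi,y)$ satisfying (11), we have $Q(|\xi_i|)\ge1/N$. Put $t_i=t^{(l)}$ with $l=\lfloor NQ(|\xi_i|)\rfloor$, and put $R=\lceil\|y\|_2/\sigma_0\rceil$. Then
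$$
t_i\ge|\xi_i|,\qquad Q(t_i)\ge Q(|\xi_i|)/2,\qquad R\le N .
$$
Only polynomially many pairs $(t,R)$ arise in this way.

Fix such a pair, a sign pattern $s\in\{\pm1\}^d$, and a point $e$ of a $\sigma_0N^{-c_1}$-net of the unit sphere of $\mathbb R^{pL}$. Call $j\in\mathcal I$ a *hit* if, for some sign $\varsigma$,
$$
\varsigma s_iu_{j,i}\ge t_i\ \text{ for all }i,\qquad \varsigma\langle e,y_j\rangle\ge\sigma_0(R+1).
$$
Given the history, choose $\varsigma$ so that $\varsigma\langle e,\mathscr Ox_j\rangle\ge0$. The input conditions then have probability at least $4^{-d}\pi(\xi)$. The term $\langle e,Gu_j\rangle$ is bounded. The term $\langle e,Mv_j\rangle$ is an independent centred Gaussian with standard deviation at least $\sigma_0$. The conditional probability of a hit is therefore at least
$$
4^{-d}\pi(\xi)\,\bar\Phi(\|y\|_2/\sigma_0+c_2)\ge c\,\pi(\xi)e^{-\|y\|_2^2/\sigma_0^2}\ge c(\log N)^2/N
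$$
for a constant $c_2$. Here we used $\bar\Phi(x)\ge(2\pi)^{-1/2}e^{-(x+1)^2/2}$ for $x\ge0$. The probability of no hit is thus at most $\exp(-c(\log N)^2)$. By a union bound, w.h.p. every tuple $(t,R,s,e)$ has a hit and (5) holds.

On this event, take any $z$ and any $(\xi,y)$ satisfying (11). Let $s$ be a sign pattern of $z_u$. Let $e$ be the net point nearest to $z_y/\|z_y\|_2$, or any net point if $z_y=0$. A hit gives
$$
h_K(z)\ge\varsigma\langle z,w_j\rangle\ge\sum_i|z_{u,i}|t_i+\sigma_0R\|z_y\|_2\ge\langle z,\mathrm{col}(\xi,y)\rangle .
$$
As $z$ is arbitrary, $\mathrm{col}(\xi,y)\in K$. ∎

*Proof (Theorem IV.3):* Work on the event of Lemma IV.2, and suppose that $\|u^\star\|_\infty>\|b\|_2/(\sigma_0R)$. Put
$$
s=\|g^\star\|_1,\qquad \xi_{\rm p}=u_{\rm ini}/s,\qquad \xi_{\rm f}=u^\star/s,\qquad\theta=\theta(R).
$$
Since $s\ge\|u^\star\|_\infty$, we have $\|b/s\|_2<\sigma_0R$. Lemma III.1 gives $\mathrm{col}(\xi_{\rm p},0,b/s)\notin K$. As $Q(0)=1$, part (ii) of Lemma IV.2 implies
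$$
\pi(\xi_{\rm p})<e^{R^2}(\log N)^2/N. \tag{12}
$$
On the other hand, $Hg^\star/s\in K$, so part (i) gives $\pi(\xi_{\rm p})\pi(\xi_{\rm f})\ge1/(N(\log N)^d)$. Hence $\pi(\xi_{\rm f})>2\theta$.

Since $e^{(k+1)R^2}\le N^{(k+1)/(k+2)}$, the right side of (12) is at most $\theta^k$ for large $N$, uniformly in $R$. Moreover, $\pi(\xi_{\rm p})\ge Q(\|\xi_{\rm p}\|_\infty)^k$ and $\pi(\xi_{\rm f})\le Q(\|\xi_{\rm f}\|_\infty)$. We conclude that
$$
Q(\|\xi_{\rm p}\|_\infty)<\theta,\qquad Q(\|\xi_{\rm f}\|_\infty)>2\theta. \tag{13}
$$

Monotonicity of $Q$ gives $\|\xi_{\rm f}\|_\infty<\|\xi_{\rm p}\|_\infty$, which proves (7) with $\gamma=1$. For uniform excitation, (13) gives
$$
\|\xi_{\rm f}\|_\infty<1-2\theta\le(1-\theta)^2<(1-\theta)\|\xi_{\rm p}\|_\infty .
$$
If $Q(1)>0$, then $\theta<Q(1)$ for large $N$, and (13) is impossible. ∎

*Proof (Corollary IV.1):* Part (a) follows from (7) with $R=R_N$ by induction on $t$.

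(b) Since $A$ is stable and the inputs and references are bounded,
$$
\|b(t)\|_2\le\beta(t):=c+\|e(t)\|_2,
$$
where $e(t)$ is the contribution of the noise to $y_{\rm ini}$ under zero input. The vectors $e(t)$ are centred Gaussian with bounded covariances. Hence the expected maximum of $\beta$ over any $l\ge1$ instants is at most $c\sqrt{\log(2l)}$. The case $Q(1)>0$ now follows from (7).

For uniform excitation we use (7) at two scales. Put $R=(\log N)^{1/4}$, $\theta=\theta(R)$ and $l=\lceil2\theta^{-1}\log N\rceil$. Then $\log l=O(\sqrt{\log N})$. For $t<lT_{\rm ini}$, part (a) gives the claim.

For later $t$, divide the $lT_{\rm ini}$ instants ending at $t$ into $l$ blocks of length $T_{\rm ini}$. Let $\beta_i$ and $M_i$ be the maxima of $\beta$ and of $\|u\|_\infty$ on block $i$. Let $M_0\le c$ be the maximum of $\|u\|_\infty$ on the preceding $T_{\rm ini}$ instants. With $\bar\beta$ the average of the $\beta_i$, define
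$$
S=\max\left\{\frac{\max_i\beta_i}{\sigma_0R_N},\ \frac{2\bar\beta}{\sigma_0R}\right\}.
$$
Applying (7) with $R_N$ at each step of a block gives $M_i\le\max\{S,M_{i-1}\}$. If $\beta_i\le2\bar\beta$, applying it with $R$ improves this to $M_i\le\max\{S,(1-\theta)M_{i-1}\}$. At least half of the blocks satisfy $\beta_i\le2\bar\beta$. Therefore
$$
\|u(t)\|_\infty\le S+c(1-\theta)^{l/2}\le S+c/N .
$$
Finally, $\mathbb ES\le c\sqrt{\log l}/R_N+c/R=O((\log N)^{-1/4})$.

(c) Decompose $x=x_++x_-$ along the invariant subspaces for the eigenvalues of modulus greater than one and at most one. Choose $\delta>0$ and norms on these subspaces such that
$$
\|Ax_+\|\ge(1+3\delta)\|x_+\|,\qquad\|Ax_-\|\le(1+\delta)\|x_-\|,
$$
and set $\|x\|=\max\{\|x_+\|,\|x_-\|\}$. Let $\bar x_t$ and $\bar u_t$ be the maxima of $\|x\|$ and $\|u\|_\infty$ up to time $t$. Part (a) gives $\bar u_t\le c(\bar x_t+\bar u_t)/R_N$. Hence $\|Bu(t)\|\le\delta\bar x_t$ for large $N$.

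If $\|x_+(t)\|=\bar x_t$, it follows that
$$
\|x_+(t+1)\|\ge(1+2\delta)\bar x_t\ge\|x_-(t+1)\|,
$$
and so $\|x_+(t+1)\|=\bar x_{t+1}$. By induction, every nonzero initial state with $x_-=0$ leads to growth by a factor of at least $1+2\delta$ per step. ∎

### C. Proof of Theorem IV.4

Let $Z$ be the set of noise-free input/output windows generated by left-infinite input sequences with entries in $[-1,1]$. It is compact, convex and symmetric. Let $\mathcal E=\{\mathrm{col}(0,y):|y|_\Sigma\le1\}$.

**Lemma IV.3.** Under the assumptions of Theorem IV.4, for every $\delta\in(0,1)$, w.h.p.
$$
(1-\delta)Z+(\rho-\delta)\mathcal E\ \subseteq\ K\ \subseteq\ Z+(\rho+\delta)\mathcal E. \tag{14}
$$

*Proof:* Each column is a point of $Z$ plus $\mathrm{col}(0,e_j)$, where $e_j$ is centred Gaussian with covariance at most $\Sigma$. The chi-square tail bound gives
$$
\mathbb P(|e_j|_\Sigma>\rho+\delta)\le c\rho^{pL}e^{-(\rho+\delta)^2/2}=o(1/N).
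$$
A union bound proves the outer inclusion.

For the inner inclusion, fix $\eta\in(0,1)$ and a unit vector $z$. Cut the experiment into blocks of length $l=\lceil(\log N)^2\rceil$. The last window $w$ of a block satisfies
$$
\langle z,w\rangle=\xi+\sum_{i=1}^{ml}\alpha_i\hat u_i+e .
$$
Here $\xi$ is determined before the block, and the $\hat u_i$ are the scalar inputs of the block in reverse order. The coefficients $\alpha_i$ decay geometrically, uniformly in $z$, and $\sum_{i\ge1}|\alpha_i|=h_Z(z)$. The variable $e$ is an independent centred Gaussian with standard deviation $h_{\mathcal E}(z)-o(1/\rho)$, uniformly in $z$.

Choose a sign $\varsigma$ with $\varsigma\xi\ge0$. Requiring a fixed number of the $\hat u_i$ to be close to $\varsigma\,\mathrm{sign}(\alpha_i)$ ensures that $\varsigma\sum_i\alpha_i\hat u_i\ge h_Z(z)-\eta$. Since $Q>0$ on $[0,1)$, this has probability at least some $c_\eta>0$ independent of $z$ and $N$. Independently, $\varsigma e$ is at least $\rho-\eta$ standard deviations with probability at least $\bar\Phi(\rho-\eta)$, which exceeds $e^{\eta\rho/2}/N$ for large $N$.

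The probability that no block has both properties is at most $\exp(-c\,c_\eta e^{\eta\rho/2}/l)$. This decays faster than any power of $N$. A union bound over an $N^{-c_1-1}$-net, together with (5), shows that w.h.p.
$$
h_K(z)\ge h_Z(z)+\rho h_{\mathcal E}(z)-c\eta\qquad\text{for all unit }z,
$$
where $c$ does not depend on $\eta$. The continuous function $h_Z+h_{\mathcal E}$ is positive on the unit sphere, because $h_Z(z)=\|z_u\|_1$ when $z_y=0$. For small $\eta$ we thus have $c\eta\le\delta(h_Z+h_{\mathcal E})$ there, which proves the inclusion. ∎

*Proof (Theorem IV.4):* By (14), $(\rho-\delta)\mathcal E\subseteq K$. Part (a) follows from Lemma III.1 and $\|u^\star\|_\infty\le\|g^\star\|_1$.

For part (b), write $|\cdot|$ for $|\cdot|_\Sigma$ on output windows, and put $\omega=\Sigma^{-1}b/|b|$. Then $\langle\omega,b\rangle=|b|$ and $\langle\omega,y\rangle\le|y|$ for all $y$. Choose an index $i$ with $\alpha:=(G_{\rm f}^T\omega)_i\ne0$, and set $\kappa=2/|\alpha|$. Let $\Lambda$ be so large that $\Lambda\|y\|_1\ge2\kappa|y|$ for all $y$. With $\lambda=\Lambda$ and $\epsilon=\kappa\rho/\Lambda$, the objective is, up to an additive constant,
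$$
J(g)=\|U_{\rm f}g\|_1+\Lambda\|Yg-b\|_1+\kappa\rho\|g\|_1 .
$$
Let $Z_0$ be the set of points of $Z$ whose first $k$ input entries vanish. Let $\zeta^\circ$ minimize
$$
\Psi(\zeta)=\|\zeta_u\|_1-\kappa\langle\omega,\zeta_y\rangle
$$
over $Z_0$. Assume (14). The implied constants below do not depend on $\delta$ or $N$.

We first bound $J(g^\star)$ from above. For large $N$, the equation $|b-s^\circ(1-\delta)\zeta^\circ_y|=s^\circ(\rho-\delta)$ has a solution $s^\circ=|b|/\rho+O(\rho^{-2})$. By the inner inclusion, $\mathrm{col}(s^\circ(1-\delta)\zeta_u^\circ,b)\in s^\circ K$, and this trajectory is feasible for large $N$. Expanding the norm at $b$ gives
$$
J(g^\star)\le s^\circ\|\zeta^\circ_u\|_1+\kappa\rho s^\circ
=\kappa|b|+s^\circ\big(\Psi(\zeta^\circ)+O(\delta)\big)+O(\rho^{-2}). \tag{15}
$$

For the lower bound, put $s=\|g^\star\|_1$ and $\Delta=|Yg^\star-b|$. By the outer inclusion, $Hg^\star=s(\zeta+\mathrm{col}(0,e))$ with $\zeta\in Z_0$ and $|e|\le\rho+\delta$. Hence
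$$
\Delta\ge\langle\omega,b-Yg^\star\rangle\ge|b|-s\langle\omega,\zeta_y\rangle-s(\rho+\delta), \tag{16}
$$
and therefore
$$
J(g^\star)\ge s\|\zeta_u\|_1+2\kappa\Delta+\kappa\rho s\ge\kappa|b|+\kappa\Delta+s\big(\Psi(\zeta)-\kappa\delta\big). \tag{17}
$$

From $\kappa\rho s\le J(g^\star)$ and (15) we get $s\le|b|/\rho+O(\rho^{-2})$. Then (15) and (17) give $\Delta=O(1/\rho)$, and (16) gives $s=|b|/\rho+O(\rho^{-2})$. Comparing (15) and (17) once more yields
$$
\Psi(\zeta)-\Psi(\zeta^\circ)=O(\delta+1/\rho).
$$

Let $t$ be the $i$-th future input entry of $\zeta$. Its contribution to $\Psi$ is $|t|-\kappa\alpha t\ge-|t|$. Replacing $t$ by $\mathrm{sign}(\alpha)$, and updating the outputs, gives a point of $Z_0$ at which this contribution is $-1$. Thus $1-|t|\le\Psi(\zeta)-\Psi(\zeta^\circ)$, and
$$
\rho\|u^\star\|_\infty\ge\rho s|t|\ge|b|-O(\delta+1/\rho).
$$
Since $\delta$ is arbitrary, this and part (a) prove the limit. ∎

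## V. Example

We work out a case in which the effect is visible at a moderate data length. Take the static plant $y(t)=u(t)+v(t)$, with Gaussian noise of standard deviation $\sigma=0.1$ and binary excitation. Let
$$
T_{\rm ini}=T_{\rm f}=1,\quad u_{\rm ini}=y_{\rm ini}=0,\quad \mathcal U=[-1,1],\quad f(u,y)=|u|+200|y-1|.
$$
The noise-free optimal input is $1$.

*One-norm.* Multiply each of the $\lfloor T/2\rfloor$ disjoint windows by its own future input. The resulting vectors are independent and have the form
$$
(\varsigma,\ 1,\ \varsigma+\sigma e_1,\ 1+\sigma e_2),
$$
where $\varsigma$ is a random sign, $e_1$ and $e_2$ are standard Gaussian, and all three are independent. Fix $R>0$. With probability at least
$$
1-4\exp\big(-\lfloor T/2\rfloor\bar\Phi(R)/4\big),
$$
each of the four values of $(\varsigma,\mathrm{sign}\,e_1)$ occurs in a window with $e_2\ge R$.

Four points in the four open quadrants have the origin in their convex hull. A convex combination of these windows therefore equals $(0,1,0,1+\sigma R')$ for some $R'\ge R$. After scaling, we obtain a feasible $g$ with no slack, no tracking error, and $\|g\|_1\le U_{\rm f}g=1/(1+\sigma R')$. Any vector that produces a larger input in absolute value has both a larger cost and a larger one-norm. Hence $|u^\star|\le1/(1+\sigma R)$.

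For $T=10^4$ and $R=2.5$, this shows that with probability above $0.998$,
$$
|u^\star|\le0.8\qquad\text{for every }\epsilon\text{ and }\lambda .
$$

*Two-norm.* Let $\lambda=200$ and $g=\kappa H^Tz$ with $z=(z_1,-1,z_2,100)$. Choose $z_1$ and $z_2$ so that $U_{\rm p}g=Y_{\rm p}g=0$, and $\kappa$ so that $Y_{\rm f}g=1$. By the law of large numbers, $z_1,z_2\to0$, while $U_{\rm f}H^Tz/N\to99$ and $Y_{\rm f}H^Tz/N\to100$.

For $\epsilon=(1+\|g\|_2^2)^{1/2}/(200\kappa)$, the regularizer (3) has gradient $H^Tz$ at $g$. W.h.p. this gradient is cancelled by the multiplier $-z_1$ and the subgradients $1$, $-z_2$ and $-100$ of the other terms. By strict convexity, $g$ is then the unique minimizer, and $u^\star\to0.99$ in probability.

The one-norm thus falls short of the reference by at least $20\%$ at $T=10^4$, under every tuning, and its shortfall tends to $100\%$. The two-norm with a suitable radius falls short by $1\%$ in the limit.

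## VI. Conclusion

We showed that tuning cannot make one-norm regularized DeePC benefit from large data sets when the open-loop excitation is bounded and the noise is unbounded. The hull of the data keeps growing in the noise directions and stays bounded in the input directions, so the optimizer eventually meets the reference with recorded noise instead of control. For Gaussian noise and regular excitation, this persists in closed loop, and for stable plants at zero past inputs we obtained the exact rate. The Wasserstein norm should therefore be matched to the moments of the noise.

Two questions remain open. We do not know whether the exponent $1/4$ in Corollary IV.1(b) is optimal, or whether Corollary IV.1(c) extends to a single open-loop experiment on an unstable plant.
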